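\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gdiff}{\mathbf{g}}
\newcommand{\floor}{\mathrm{floor}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Generalization Bounds for Gradient Methods\\ via Replay and a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Luo and Li (2022) proved a high probability generalization bound for floored gradient descent (FGD), a finite precision form of gradient descent. Its main term is of order $\frac{\ln(dT)}{n-m}\sum_{t\le T}(\gamma_t/\eps_t)^2\norm{\gdiff_t}^2$. Here $d$ is the dimension, $\gamma_t$ and $\eps_t$ are the step size and the precision, and $\gdiff_t$ compares the gradient on all $n$ samples with the gradient on $m$ of them. Their proof combines a data-dependent PAC-Bayesian theorem, a discrete Gaussian prior process and the chain rule for KL divergence. In this paper, we prove the same bound in a few lines from first principles. Given the $m$ samples, the output of FGD is determined by an array of integers. We sum a Chernoff estimate over all such arrays with geometric weights, and apply Markov's inequality. No divergence or PAC-Bayesian theorem is used, and the resulting bound is slightly stronger. One use of Jensen's inequality extends it to floored SGD. Replacing the sum by an integral, and adding a sampling lemma, also gives their bounds for gradient Langevin dynamics with smaller constants.
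\end{abstract}

\section{Introduction}

A basic task of learning theory is to certify the error of a trained model from its training data alone. Let $S$ consist of $n$ independent samples from a distribution $\D$, and write $\risk(w,S)$ and $\risk(w,\D)$ for the empirical and population risks of a parameter $w\in\R^d$. The generalization error is $\risk(w,\D)-\risk(w,S)$. For a fixed $w$, it is controlled by a Chernoff bound. The output of a gradient method is harder to handle, because every step consults $S$ again.

Luo, Luo and Li~\cite{LLL} obtained such a certificate for a deterministic method, Floored Gradient Descent (FGD), with no condition on convexity, smoothness or step sizes. FGD computes the gradient exactly on a subsample $S_J$ of size $m$. It then adds a correction toward the full gradient, rounded to a multiple of $\eps_t$. Let $S_I$ denote the other $n-m$ samples, let $\gdiff_t$ be the difference of the two gradients at step $t$, and put $C_\eta=1/(1-e^{-\eta})$ for $\eta>0$. Their main theorem \cite[Theorem~5.2]{LLL} states that, with probability at least $1-\delta$,
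\begin{equation}\label{eq:main}
\risk(W_T,\D)\le \eta C_\eta\risk(W_T,S_I)+C_\eta\frac{\ln(1/\delta)+3}{n-m}
+\frac{C_\eta\ln(dT)}{n-m}\sum_{t=1}^T\frac{\gamma_t^2}{\eps_t^2}\norm{\gdiff_t}^2 .
\end{equation}
In this paper, we show that \eqref{eq:main} is a weighted union bound, and we prove it as one.

\subsection{Prior work}

Generalization bounds that follow the training trajectory were obtained for SGD by Hardt, Recht and Singer~\cite{HRS}, and for Langevin dynamics in~\cite{Mou,LLQ,Negrea}. On nonconvex losses, these analyses rely on quickly decaying steps or on Gaussian noise. The bound \eqref{eq:main} needs neither.

\paragraph{PAC-Bayesian bounds.}
The only earlier proof of \eqref{eq:main} that we know is the original one. It first derives a version of Catoni's inequality~\cite{Catoni} from the Donsker--Varadhan formula, with a prior that may depend on $S_J$ as in~\cite{Parrado,Negrea}. The prior is the endpoint of a process driven by discrete Gaussian noise. The divergence between endpoints is bounded by the divergence between trajectories, which is then expanded by the chain rule. We take two things from that proof. Our replay recursion is its prior process with the noise held fixed, and the geometric series with ratio $1/(dT)$ appears in its estimate of a normalizing constant.

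\paragraph{Occam bounds.}
Union bounds over the descriptions of a hypothesis go back to Blumer et al.~\cite{BEHW}; see McAllester~\cite{McAllester} for the weighted form. Freund~\cite{Freund} and Langford and Blum~\cite{LB} apply them to the sequence of choices made by an algorithm. Dwork et al.~\cite{Dwork} and Blum and Hardt~\cite{BH} apply them to the sparse record of answers given by a reused holdout set. The principle behind our proof comes from these works. Our observation is that it yields \eqref{eq:main} with no loss in any constant.

\subsection{Our contributions}

\paragraph{FGD and FSGD.}
The samples $S_I$ affect FGD only through the array $A\in\Z^{dT}$ of its rounded corrections. We prove (Theorem~\ref{thm:fgd}) that, with probability at least $1-\delta$,
\[
\risk(W_T,\D)\le \eta C_\eta\risk(W_T,S_I)+C_\eta\frac{\ln(9/\delta)+\ln(dT)\norm{A}_1}{n-m}.
\]
This implies \eqref{eq:main} term by term. The bound for Floored Stochastic Gradient Descent (FSGD) \cite[Theorem~5.3]{LLL} follows as well (Theorem~\ref{thm:fsgd}). We add three remarks.
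\begin{enumerate}
\item The whole argument consists of Lemma~\ref{lem:chernoff} and the proof of Theorem~\ref{thm:fgd}. Its tools are the convexity of the exponential, a geometric series and Markov's inequality.
\item It covers every $dT\ge2$ and every risk with values in $[0,1]$. The original proof is written for $1/(dT)<1/3$, and computes its exponential moment for $0/1$ risks.
\item The remaining case $dT=1$ is not excluded in the statement in~\cite{LLL}, but \eqref{eq:main} is false there (Appendix~\ref{app:one}). So we prove \eqref{eq:main} for all $d$ and $T$ for which it is true.
\end{enumerate}

\noindent\textbf{Why is the proof shorter?}
A PAC-Bayesian theorem controls all posterior distributions at once. FGD outputs one point of a countable list, and for this it suffices that a nonnegative term is at most the sum containing it. We also index the list by integer arrays instead of parameters. The weights then form a product from the start, and no law of a trajectory or of its endpoint has to be studied. Appendix~\ref{app:compare} compares the two proofs step by step.

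\paragraph{GLD and SGLD.}
The same replay, with a Gaussian integral in place of the sum, gives the bounds for Gradient Langevin Dynamics and its stochastic version \cite[Theorems~6.2 and~6.3]{LLL}. We treat both in one proof (Theorem~\ref{thm:gld}). With batch size $b$, the coefficient of the main term improves
\[
\text{from}\quad \frac4b+\frac{2+\ln(1/\delta)+2.83\sqrt{\ln(1/\delta)}}{m}
\qquad\text{to}\quad \frac1{2b}+\frac{\ln(2/\delta)}{m}.
\]
This part is not needed for the main theorem. We do not treat the continuous-time bound in the appendix of~\cite{LLL}.

\section{Other Related Work}

\paragraph{Bounds for a single predictor.}
Zhou et al.~\cite{Zhou} and Lotfi et al.~\cite{Lotfi} bound the risk of a network through the length of a code for its compressed weights. In FGD, the weights may be arbitrary real numbers, and only the corrections are counted. Rivasplata et al.~\cite{Rivasplata} give PAC-Bayesian bounds for one draw from the posterior in terms of a density ratio. Clerico et al.~\cite{Clerico} obtain bounds of this kind for deterministic dynamics with a random starting point.

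\paragraph{Finite precision training.}
Shin and Park~\cite{SP} study the stability and expected generalization error of GD and SGD when the whole update is rounded to a grid. Their algorithms have no subsample $S_J$, and their bounds are of a different form from \eqref{eq:main}.

\section{Preliminaries}

\paragraph{Notations.}
We follow the notation of~\cite{LLL}. Let $S=(z_1,\dots,z_n)\sim\D^n$ and $1\le m<n$. Independently of $S$, draw $m$ indices $J$ uniformly without replacement from $[n]=\{1,\dots,n\}$, and let $I=[n]\setminus J$. The corresponding subsamples are $S_J$ and $S_I$. Given $J$ and $S_J$, the law of $S_I$ is still $\D^{n-m}$.

The risk $\risk(w,z)$ lies in $[0,1]$, and $\risk(w,\D)=\E_{z\sim\D}\risk(w,z)$. The gradient $\nabla f(w,z)$ of the training loss may be any function into $\R^d$, such as a chosen subgradient. All functions are assumed measurable. A sample in place of $z$ denotes the average over that sample, and an empty average is $0$. For a randomized algorithm, $\risk(W_T,\cdot)$ also includes the average over its internal randomness. The Euclidean norm is $\norm{\cdot}$, and $\norm{a}_1$ is the sum of the absolute values of all entries of $a$. The quantities $T,w_0,\alpha,\gamma_t$ and the positive numbers $\eps_t,\sigma_t,\eta$ are fixed before the data are drawn.

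\paragraph{Concentration inequality.}
With $C_\eta=1/(1-e^{-\eta})$, define
\[
\Delta(w):=(n-m)\left(\frac{\risk(w,\D)}{C_\eta}-\eta\,\risk(w,S_I)\right).
\]
All the bounds below are upper bounds on $\Delta$, because
\begin{equation}\label{eq:equiv}
\Delta(w)\le x\quad\Longleftrightarrow\quad
\risk(w,\D)\le\eta C_\eta\risk(w,S_I)+\frac{C_\eta\,x}{n-m}.
\end{equation}
We need the usual estimate behind the multiplicative Chernoff bound.

\begin{lemma}\label{lem:chernoff}
For every fixed $w\in\R^d$, we have $\E_{S_I\sim\D^{n-m}}e^{\Delta(w)}\le1$.
\end{lemma}
\begin{proof}
By convexity, $e^{-\eta x}\le1-x/C_\eta$ for $x\in[0,1]$. Hence
\[
\E_{z\sim\D}e^{-\eta\risk(w,z)}\le1-\risk(w,\D)/C_\eta\le e^{-\risk(w,\D)/C_\eta}.
\]
Multiply this over the $n-m$ independent points of $S_I$.
\end{proof}

\section{FGD and FSGD}\label{sec:fgd}

In this section, we recall the two algorithms of~\cite{LLL} and prove their generalization bounds.

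\begin{definition}[Floor]
For $x\in\R$, let $\floor(x)=\mathrm{sign}(x)\lfloor|x|\rfloor$, which rounds $x$ toward zero. On vectors, $\floor$ acts coordinatewise.
\end{definition}

\paragraph{FGD:}
Start from $W_{-1}=W_0=w_0$. For $t=1,\dots,T$, put $\gdiff_t=\nabla f(W_{t-1},S)-\nabla f(W_{t-1},S_J)$ and $A_t=\floor(\gamma_t\gdiff_t/\eps_t)$, and update
\begin{equation}\label{eq:fgd}
W_t=W_{t-1}+\alpha(W_{t-1}-W_{t-2})-\gamma_t\nabla f(W_{t-1},S_J)-\eps_tA_t. \tag{FGD}
\end{equation}
Plain FGD has $\alpha=0$, and the momentum version has $\alpha>0$. Write $A=(A_1,\dots,A_T)\in\Z^{dT}$.

\begin{theorem}\label{thm:fgd}
Let $dT\ge2$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$ and $J$, the output of FGD, with or without momentum, satisfies
\begin{equation}\label{eq:l1}
\risk(W_T,\D)\le \eta C_\eta\risk(W_T,S_I)+C_\eta\frac{\ln(9/\delta)+\ln(dT)\norm{A}_1}{n-m}.
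\end{equation}
In particular, it satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $N=dT$, and condition on $J$ and $S_J$. For $a=(a_1,\dots,a_T)\in(\Z^d)^T=\Z^N$, \emph{replay} the recursion \eqref{eq:fgd} with $a_t$ in place of $A_t$, and call the last iterate $w(a)$. The replay never reads $S_I$, so Lemma~\ref{lem:chernoff} applies to each $w(a)$. Moreover, $W_T=w(A)$. A nonnegative term is at most the sum containing it, so
\begin{equation}\label{eq:key}
\E_{S_I}\Big[N^{-\norm{A}_1}e^{\Delta(W_T)}\Big]
\le\sum_{a\in\Z^N}N^{-\norm{a}_1}\E_{S_I}e^{\Delta(w(a))}
\le\Big(\sum_{j\in\Z}N^{-|j|}\Big)^{N}
=\Big(\frac{N+1}{N-1}\Big)^{N}\le9 .
\end{equation}
The last step is an equality at $N=2$, and $N\ln\frac{N+1}{N-1}=2\sum_{j\ge0}\frac{N^{-2j}}{2j+1}$ decreases in $N$.

By Markov's inequality, $\Delta(W_T)\le\ln(9/\delta)+\norm{A}_1\ln N$ with probability at least $1-\delta$. This holds for every $J$ and $S_J$, hence also without conditioning. By \eqref{eq:equiv}, it is \eqref{eq:l1}.

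Finally, $|\floor(x)|\le x^2$ for every real $x$: the left side is $0$ if $|x|<1$, and at most $|x|\le x^2$ otherwise. Thus $\norm{A}_1\le\sum_t(\gamma_t/\eps_t)^2\norm{\gdiff_t}^2$. Since $\ln9<3$, we obtain \eqref{eq:main}.
\end{proof}

\noindent\textbf{Remarks.}
The array $A$ depends on $S_I$, and its entries depend on one another. This causes no difficulty, since the sum in \eqref{eq:key} runs over all arrays, whether or not the algorithm can produce them. For the same reason, \eqref{eq:l1} holds for any other rule for choosing the integer vectors $A_t$.

\paragraph{FSGD:}
Let $B=(B_1,\dots,B_T)$ be random subsets of $[n]$, independent of $(S,J)$. In~\cite{LLL}, they are independent uniform subsets of size $b$. FSGD is obtained by replacing $S$ with $S_{B_t}$ and $S_J$ with $S_{B_t\cap J}$ at step $t$, both in $\gdiff_t$ and in \eqref{eq:fgd}.

\begin{theorem}\label{thm:fsgd}
Let $dT\ge2$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$ and $J$, the output of FSGD satisfies
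\[
\risk(W_T,\D)\le \eta C_\eta\risk(W_T,S_I)+C_\eta\frac{\ln(9/\delta)+\ln(dT)\E_B\norm{A}_1}{n-m},
\]
where both risks are averaged over $B$. In particular, \eqref{eq:main} holds with the sum over $t$ replaced by its expectation over $B$.
\end{theorem}

\begin{proof}
Let $X=\Delta(W_T)-\norm{A}_1\ln(dT)$, evaluated on the run with batches $B$. Once $B$, $J$ and $S_J$ are fixed, the replay again does not read $S_I$, so \eqref{eq:key} gives $\E_{S_I}e^X\le9$. By Jensen's inequality,
\[
\E_{S,J}\,e^{\E_BX}\le\E_{S,J,B}e^X\le9 .
\]
Hence $\E_BX\le\ln(9/\delta)$ with probability at least $1-\delta$. As $\Delta$ is linear in the two risks, this is the first claim. The second follows from $|\floor(x)|\le x^2$ as before.
\end{proof}

\section{Gradient Langevin Dynamics}\label{sec:gld}

In this section, we apply the replay to continuous noise. Starting from $W_0=w_0$, let
\[
W_t=W_{t-1}-\gamma_tG_t+\sigma_t\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).
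\]
GLD uses $G_t=\nabla f(W_{t-1},S)$. SGLD uses $G_t=\nabla f(W_{t-1},S_{B_t})$, where $B_t$ is a sequence of $b$ independent uniform indices from $[n]$. All the $\xi_t$ and $B_t$ are independent of one another and of $(S,J)$. We write $\E_{\rm run}$ for the expectation over them, and define
\[
L(w)=\max_{i\in[n]}\norm{\nabla f(w,z_i)},\qquad
\Lambda^2=\E_{\rm run}\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}L(W_{t-1})^2 .
\]

These algorithms do not use $J$, so their gradients on $S_J$ concentrate around those on $S$. We use the following lemma, proved in Appendix~\ref{app:sampling}. It takes the place of Lemmas~3.3 and~6.1 of~\cite{LLL}. Inequalities of this kind are known; see Schneider~\cite{Schneider}.

\begin{lemma}\label{lem:sampling}
Let $v_1,\dots,v_n$ be fixed vectors of norm at most $\Lambda$ in a real Hilbert space. Let $\bar v$ and $\bar v_J$ be their averages over $[n]$ and over $J$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $J$,
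\[
\norm{\bar v_J-\bar v}^2\le\frac{2\Lambda^2\ln(2/\delta)}{m}.
\]
\end{lemma}

\begin{theorem}\label{thm:gld}
Let $\eta>0$ and $\delta\in(0,1/2)$. With probability at least $1-2\delta$ over $S$ and $J$, the output of SGLD satisfies
\[
\risk(W_T,\D)\le\eta C_\eta\risk(W_T,S_I)+\frac{C_\eta\ln(1/\delta)}{n-m}
+\frac{C_\eta}{n-m}\left(\frac1{2b}+\frac{\ln(2/\delta)}{m}\right)\Lambda^2 .
\]
For GLD, the same holds without the term $\frac1{2b}$.
\end{theorem}

\begin{proof}
For $a\in(\R^d)^T$, let $w(a)$ be the last iterate of the replay
\[
w_t=w_{t-1}-\gamma_t\nabla f(w_{t-1},S_J)+\sigma_ta_t .
\]
Let $\varphi$ be the standard Gaussian density on $\R^{dT}$, and put $Z=\int e^{\Delta(w(a))}\varphi(a)\,da$. The replay does not read $S_I$, so Lemma~\ref{lem:chernoff} gives $\E_{S,J}Z\le1$. Thus $\ln Z\le\ln(1/\delta)$ with probability at least $1-\delta$.

Now fix $S$ and $J$. We may assume $\Lambda<\infty$, as the bound is trivial otherwise. Put
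\[
u_t=\frac{\gamma_t}{\sigma_t}\big(G_t-\nabla f(W_{t-1},S_J)\big).
\]
Then $W_T=w(\xi-u)$ and $\E_{\rm run}\norm{u}^2\le4\Lambda^2$. For fixed batches, $u_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. So the substitution $a=\xi-u$ preserves Lebesgue integrals: if we integrate in the order $\xi_T,\dots,\xi_1$, each step is a translation. Making this substitution and averaging over the batches gives
\[
Z=\E_{\rm run}\left[e^{\Delta(W_T)}\frac{\varphi(\xi-u)}{\varphi(\xi)}\right]
=\E_{\rm run}\exp\Big(\Delta(W_T)+\langle\xi,u\rangle-\tfrac12\norm{u}^2\Big).
\]
Each $\xi_t$ is independent of $u_t$, so $\langle\xi,u\rangle$ has mean zero. Jensen's inequality yields
\begin{equation}\label{eq:gld}
\E_{\rm run}\Delta(W_T)\le\ln Z+\tfrac12\E_{\rm run}\norm{u}^2 .
\end{equation}

To bound the last term, view $v_i=\big(\frac{\gamma_t}{\sigma_t}\nabla f(W_{t-1},z_i)\big)_{t\le T}$ as a vector in the Hilbert space of square integrable $\R^{dT}$-valued functions of the noise and the batches. These vectors have norm at most $\Lambda$ and do not depend on $J$. Given $W_{t-1}$, the error $G_t-\nabla f(W_{t-1},S)$ has mean zero and second moment at most $L(W_{t-1})^2/b$. Therefore
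\[
\E_{\rm run}\norm{u}^2\le\Lambda^2/b+\norm{\bar v_J-\bar v}^2,
\]
and for GLD the term $\Lambda^2/b$ is absent. Insert Lemma~\ref{lem:sampling} and the bound on $\ln Z$ into \eqref{eq:gld}. Each fails with probability at most $\delta$, and rearranging as in \eqref{eq:equiv} finishes the proof.
\end{proof}

\noindent\textbf{Remarks.}
A random $w_0$, independent of everything else, is also allowed: include the average over $w_0$ in both $Z$ and $\E_{\rm run}$. The substitution above is the discrete form of Girsanov's formula, and \eqref{eq:gld} is the usual PAC-Bayesian change of measure carried out on the noise. So this proof is closer to the original than the proofs in Section~\ref{sec:fgd}.

\section{Conclusion}

We proved the FGD bound of Luo, Luo and Li by summing one Chernoff estimate over integer arrays. The proof explains the form of the bound: each unit of correction costs $\ln(dT)$, which is the cost of naming its coordinate and its step. It also shows where finite precision is needed. Without rounding, the corrections do not range over a countable set, and the argument says nothing about ordinary GD or SGD.

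\appendix

\section{Floored Gradient Descent with $dT=1$}\label{app:one}

When $d=T=1$, the last term of \eqref{eq:main} vanishes, although one real number can store the whole sample. This gives a counterexample.

Let $\D$ be uniform on $[2n]$, and let $f(w,z)=-(n+1)^zw$. Take $m=1$, $w_0=0$, $\gamma_1=1$ and $\eps_1=1/n$. Then $\gamma_1\gdiff_1/\eps_1$ is an integer, so the floor has no effect and
\[
nW_1=\sum_{i=1}^n(n+1)^{z_i}.
\]
In base $n+1$, the digit of $nW_1$ in position $z$ is the number of times that $z$ occurs in $S$. Define $\risk(w,z)=1$ if the digit of $\lfloor n|w|\rfloor$ in position $z$ is zero, and $\risk(w,z)=0$ otherwise. For every $S$ and $J$, we have $\risk(W_1,S_I)=0$ and $\risk(W_1,\D)\ge1/2$. The right side of \eqref{eq:main} is $C_\eta(\ln(1/\delta)+3)/(n-1)$, which is below $1/2$ for large $n$. So \eqref{eq:main} fails with probability one.

\section{Comparison with Existing Work}\label{app:compare}

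Table~\ref{tab:compare} lists the steps of the original proof of \eqref{eq:main}, which are in Section~5 and Appendix~D of~\cite{LLL}. Both proofs also use Markov's inequality once.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.53\linewidth}p{0.38\linewidth}}
\toprule
Step in~\cite{LLL} & In this paper\\
\midrule
Exponential moment for Catoni's nonlinear transform of the risk & Lemma~\ref{lem:chernoff}\\
Convexity, inversion and linearization of that transform & Not needed\\
Supremum over posteriors, by the Donsker--Varadhan formula & One term is at most the sum\\
Prior process with discrete Gaussian noise & Deterministic replay\\
Data processing inequality, from endpoints to trajectories & Not needed\\
Chain rule for KL divergence & Not needed\\
Evaluation of the conditional divergence at each step & Not needed\\
Estimate of the normalizing constant $\sum_ip^{i^2}$ & An exact geometric sum\\
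\bottomrule
\end{tabular}
\caption{The two proofs of the FGD bound.}\label{tab:compare}
\end{table}

\section{Omitted Proofs in Section~\ref{sec:gld}}\label{app:sampling}

We prove Lemma~\ref{lem:sampling} by applying the hyperbolic cosine method of Pinelis~\cite{Pinelis} to the martingale of Serfling~\cite{Serfling}. The scalar estimate in the first step is Hoeffding's lemma~\cite{Hoeffding}, whose short proof we include.

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $V$ be a random vector with finitely many values, with mean $\mu$ and $\norm{V}\le r$. We first show that, for every fixed vector $x$,
\begin{equation}\label{eq:cosh}
\E\cosh\norm{x+V-\mu}\le e^{r^2/2}\cosh\norm{x}.
\end{equation}
Write $x-\mu=s\theta$ with $s\ge0$ and $\norm{\theta}=1$. Since $|\langle\theta,V\rangle|\le r$, there is a random variable $\zeta\in\{-r,r\}$ with $\E[\zeta\mid V]=\langle\theta,V\rangle$. Then
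\[
\norm{s\theta+V}^2\le s^2+2s\langle\theta,V\rangle+r^2=\E[(s+\zeta)^2\mid V].
\]
The function $\cosh\sqrt y=\sum_{j\ge0}y^j/(2j)!$ is increasing and convex for $y\ge0$. So the left side of \eqref{eq:cosh} is at most $\E\cosh(s+\zeta)$. Let $h(\tau)=\ln\E e^{\tau(s+\zeta)}$. We have $h(0)=0$ and $h'(0)=s+\langle\theta,\mu\rangle=\langle\theta,x\rangle$. Also $h''\le r^2$, since $h''(\tau)$ is the variance of a distribution on $\{-r,r\}$. Hence $h(\pm1)\le\pm\langle\theta,x\rangle+r^2/2$, and
\[
\E\cosh(s+\zeta)\le e^{r^2/2}\cosh\langle\theta,x\rangle\le e^{r^2/2}\cosh\norm{x}.
\]
This proves \eqref{eq:cosh}.

Now assume $\Lambda>0$, the case $\Lambda=0$ being trivial. Write $J=(j_1,\dots,j_m)$, and for $0\le i\le m$ set
\[
U_i=\sum_{l\le i}(v_{j_l}-\bar v),\qquad Y_i=\frac{n-m}{n-i}\,U_i .
\]
Given $j_1,\dots,j_{i-1}$, the mean of $v_{j_i}-\bar v$ is $-U_{i-1}/(n-i+1)$. Thus $(Y_i)$ is a martingale, with $Y_0=0$ and $Y_m=m(\bar v_J-\bar v)$. For $\lambda>0$, the increment $\lambda(Y_i-Y_{i-1})$ equals $V=\lambda\frac{n-m}{n-i}v_{j_i}$ minus its conditional mean, and $\norm{V}\le\lambda\Lambda$. Applying \eqref{eq:cosh} conditionally $m$ times gives $\E\cosh(\lambda\norm{Y_m})\le e^{m\lambda^2\Lambda^2/2}$. By Markov's inequality with $\lambda=y/(m\Lambda^2)$,
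\[
\Pr\big[\norm{Y_m}>y\big]\le2e^{m\lambda^2\Lambda^2/2-\lambda y}=2e^{-y^2/(2m\Lambda^2)}\qquad(y>0).
\]
Taking $y^2=2m\Lambda^2\ln(2/\delta)$ completes the proof.
\end{proof}

\end{document}
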